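\documentclass[letterpaper,10pt]{ieeeconf}

\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{bm}
\usepackage[margin=.75in]{geometry}
\usepackage[noadjust]{cite}
\usepackage{enumitem}
\usepackage{microtype}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\title{\LARGE \bf A Sharp Frequency-Domain Fundamental Lemma\\ for Systems with Bounded Controllability Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency-domain fundamental lemma represents all length-$L$ trajectories of a controllable linear system of order $n$ by noise-free spectral samples that are collectively persistently exciting of order $L+n$. With $n_u$ inputs, this takes at least $n_u(L+n)$ real data columns. We give a condition on the inputs that is necessary and sufficient for the representation to hold for every system of order at most $n$ and controllability index at most $\kappa$. It coincides with the known condition for $\kappa\geqslant n$ and is strictly weaker for $\kappa<n$. For $n=n_u\kappa$, we also determine the least number of columns when at most $Q$ input directions are excited per frequency. The count is exact for even $L$ and $\kappa$, and accurate to within $n_u$ in general. When $Q$ divides $n_u$, it is $n_uL+n+n(n_u-Q)/2$.
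\end{abstract}

\section{Introduction}\label{sec:introduction}
Frequency-response measurements on a multivariable plant involve two choices: which frequencies to excite, and which input directions to use at each of them. Every further direction at a given frequency calls for a further experiment. When the measurements are to replace a model in simulation or predictive control, one would therefore like to know beforehand which choices are guaranteed to work, and which of these is smallest.

Willems' fundamental lemma (WFL)~\cite{Willems2005} and its extension to several data sets~\cite{vanWaarde2020} provide such a guarantee in the time domain. Following~\cite{Ferizbegovic2021}, Meijer, Nouwens, Dolk and Heemels~\cite{Meijer2023} proved a version for sampled spectra, which was later used for predictive control~\cite{Meijer2025}. For a controllable system of order $n$ and a horizon $L$, it asks that the inputs be collectively persistently exciting (CPE) of order $L+n$. Hypotheses of this kind have since been examined closely. The order $n$ can be replaced by the degree of the minimal polynomial~\cite{Yu2021}, although the two agree for almost all systems. For single-input systems, less excitation suffices if exceptional initial states are disregarded~\cite{Markovsky2023,Yang2026}. Experiments can also be shortened by choosing the input online~\cite{vanWaarde2022}. Exact rank tests that involve the measured outputs are given in~\cite{MarkovskyDorfler2023} and, for periodic trajectories, in~\cite{Breukelman2026}.

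Closest to this paper is the time-domain work of Shakouri, van Waarde and Camlibel, who call an input \emph{universal} if it works for every system in a given class. For the class of all controllable systems, universality is equivalent to persistency of excitation~\cite{Shakouri2025}. For identification from input-state data, they show in~\cite{Shakouri2026} that this equivalence extends to open classes of controllable single-input systems and to certain norm-bounded classes, but not to all multi-input classes. For the latter they give sufficient conditions, which have to be verified for each member of the class.

We solve the frequency-domain problem for classes defined by bounds on the order and on the controllability index. The second bound is mild, since almost every system of order $n$ with $n_u$ inputs has index $\lceil n/n_u\rceil$. After stating the problem (Section~\ref{sec:problem}), we characterize the universal designs by rank conditions on the inputs alone (Section~\ref{sec:main}). This contains the main theorem of~\cite{Meijer2023} and its converse. When the order bound is $n_u$ times the index bound, we then find the least size of a universal design, up to rounding, for every number of directions per frequency. The main difficulty is the lower bound, which covers arbitrary frequencies and complex directions. Section~\ref{sec:applications} applies the results to simulation, Section~\ref{sec:conclusions} concludes, and the Appendix contains the proofs. All data are noise-free.

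\noindent{\bf Notation.} We write $j=\sqrt{-1}$, $v^*$ for the complex conjugate of $v$, $e_i$ for the $i$-th unit vector and $\otimes$ for the Kronecker product. The vector $u_{[0,L-1]}$ stacks $u_0,\hdots,u_{L-1}$, and $W_L(z)\coloneqq[1\ z\ \cdots\ z^{L-1}]^\top$. The space of complex polynomials of degree less than $k$ is $\cP_k$, with $\cP_k=\{0\}$ for $k\leqslant0$. The degree of a polynomial vector is the largest degree of its entries. Dimensions of polynomial spaces and of constructible sets are taken over $\mathbb{C}$.

\section{Problem statement}\label{sec:problem}
Consider a real system
\begin{equation}\label{eq:system}
\Sigma:\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $n_x$ states, $n_u\geqslant1$ inputs and $n_y\geqslant1$ outputs. For positive integers $n$ and $\kappa$, let $\cS(n,\kappa)$ be the class of such systems with
\begin{equation}\label{eq:class}
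\rank\begin{bmatrix}B&AB&\cdots&A^{\kappa-1}B\end{bmatrix}=n_x\leqslant n.
\end{equation}
Because~\eqref{eq:class} implies $n_x\leqslant n_u\kappa$, we assume throughout that $n\leqslant n_u\kappa$. Stability and observability are not assumed. The class $\cS(n,n)$ consists of all controllable systems of order at most $n$, and $\cS(n_u\kappa,\kappa)$ of all controllable systems of index at most $\kappa$.

\begin{definition}
A \emph{design} with $Q$ data sets consists of distinct frequencies $\omega_0,\hdots,\omega_{M-1}\in[0,\pi)$ and vectors $U^i_m\in\mathbb{C}^{n_u}$, $1\leqslant i\leqslant Q$, $0\leqslant m<M$, which are real if $\omega_m=0$. A \emph{response} of $\Sigma$ to the design consists of vectors $X^i_m$ and $Y^i_m$ with
\begin{equation}\label{eq:response}
e^{j\omega_m}X^i_m=AX^i_m+BU^i_m,\quad Y^i_m=CX^i_m+DU^i_m.
\end{equation}
\end{definition}
\noindent Zero vectors $U^i_m$ are allowed. For a collection $\bm V=\{V^i_m\}$, let $\Gamma_L(\bm V)$ be the real matrix whose $2MQ$ columns are the real and imaginary parts of the vectors $W_L(e^{j\omega_m})\otimes V^i_m$, in a fixed order. The design is CPE of order $T$ if $\Gamma_T(\bm U)$ has full row rank~\cite{Meijer2023}. We fix a horizon $L\geqslant1$ and borrow the following term from~\cite{Shakouri2025}.

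\begin{definition}
A design is \emph{universal} for a class of systems if, for every $\Sigma$ in the class and every response of $\Sigma$, the length-$L$ input-output trajectories of $\Sigma$ are precisely the vectors
\begin{equation}\label{eq:wfl}
\begin{bmatrix}u_{[0,L-1]}\\ y_{[0,L-1]}\end{bmatrix}=\begin{bmatrix}\Gamma_L(\bm U)\\ \Gamma_L(\bm Y)\end{bmatrix}g,\qquad g\in\mathbb{R}^{2MQ}.
\end{equation}
\end{definition}
\noindent In these terms, the result that we improve reads as follows.
\begin{lemma}[{\cite[Theorem 1]{Meijer2023}}]\label{lem:source}
A design that is CPE of order $L+n$ is universal for $\cS(n,n)$.
\end{lemma}

To measure the amount of data, put $\cZ\coloneqq\{e^{\pm j\omega_m}\}_m$ and
\begin{equation*}
\cU(e^{j\omega_m})\coloneqq\operatorname{span}\{U^1_m,\hdots,U^Q_m\},\quad \cU(\zeta^*)\coloneqq\cU(\zeta)^*.
\end{equation*}
For $\zeta\notin\cZ$, let $\cU(\zeta)\coloneqq\{0\}$. The \emph{size} of the design is
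\begin{equation}
N\coloneqq\sum_{\zeta\in\cZ}\dim\cU(\zeta)\leqslant 2MQ.
\end{equation}
Thus each independent direction counts as two real columns, or as one at $\omega=0$. Since $\rank\Gamma_T(\bm U)\leqslant N$, Lemma~\ref{lem:source} needs $N\geqslant n_u(L+n)$, although the trajectories form a space of dimension at most $n_uL+n$. We ask which designs are universal for $\cS(n,\kappa)$, and how small they can be for a given $Q$.

\section{Main results}\label{sec:main}
\subsection{An excitation condition for bounded controllability index}
A polynomial row vector $p(z)=\sum_kp_kz^k\in\mathbb{C}[z]^{1\times n_u}$ is an \emph{annihilator} of the design if $p(\zeta)\cU(\zeta)=\{0\}$ for all $\zeta\in\cZ$. For $\deg p<T$, this is the same as
\begin{equation}\label{eq:leftkernel}
\begin{bmatrix}p_0&\cdots&p_{T-1}\end{bmatrix}\Gamma_T(\bm U)=0.
\end{equation}
CPE of order $L+n$ therefore forbids all nonzero annihilators of degree less than $L+n$. Only some of them need to be forbidden, and these are singled out by the number
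\begin{equation}
\rho_\kappa(p)\coloneqq\dim\{pv\mid v\in\cP_\kappa^{n_u}\}.
\end{equation}
It is the rank of the block Toeplitz matrix that has $\kappa$ block columns and $(k,l)$-th block $p_{k-l}$.

\begin{definition}\label{dfn:exciting}
A design is \emph{$(L,n,\kappa)$-exciting} if every nonzero annihilator $p$ with $\deg p<L+n$ satisfies
\begin{equation}\label{eq:exciting}
\rho_\kappa(p)\leqslant\deg p-L.
\end{equation}
\end{definition}
\noindent Two remarks are useful. Firstly, an equivalent requirement is that, for each $d\in\{0,\hdots,n\}$, the nonzero annihilators satisfy
\begin{equation}\label{eq:levels}
\deg p<L+d\quad\Longrightarrow\quad\rho_\kappa(p)<d.
\end{equation}
For $d=0$, this is CPE of order $L$. For $d\geqslant1$, it says that the $d\times d$ minors of the Toeplitz matrix vanish identically on the left kernel of $\Gamma_{L+d}(\bm U)$. That kernel has a real basis, so it suffices to consider real annihilators. Moreover, a single Gaussian random element of the kernel decides~\eqref{eq:levels} with probability one.

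Secondly, CPE of order $L+n$ implies the condition for every $\kappa$. The two are equivalent if $\kappa\geqslant n$, because $\rho_\kappa(p)\geqslant\kappa$ for $p\neq0$. For $\kappa<n$, the new condition is strictly weaker. To see this, let $|\cZ|=L+\kappa$ and $\cU(\zeta)=\mathbb{C}^{n_u}$ on $\cZ$, as in a full frequency-response-function (FRF) measurement. The annihilators are the multiples of $\chi(z)=\prod_{\zeta\in\cZ}(z-\zeta)$, so this design is not CPE of order $L+\kappa+1$. Yet $p\cP_\kappa^{n_u}\subseteq\chi\cP_{\deg p-L}$ for every nonzero annihilator, which gives~\eqref{eq:exciting}.

\subsection{A necessary and sufficient fundamental lemma}
We begin with the rank condition on states and inputs.
\begin{lemma}\label{lem:rank}
If a design is $(L,n,\kappa)$-exciting, then
\begin{equation}\label{eq:XU}
\begin{bmatrix}\Gamma_1(\bm X)\\ \Gamma_L(\bm U)\end{bmatrix}
\end{equation}
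has full row rank for every response of every $\Sigma\in\cS(n,\kappa)$.
\end{lemma}

\begin{theorem}\label{thm:wfl}
Let $1\leqslant n\leqslant n_u\kappa$. A design is universal for $\cS(n,\kappa)$ if and only if it is $(L,n,\kappa)$-exciting. If it is not, then~\eqref{eq:wfl} misses a trajectory of some system in $\cS(n,\kappa)$ that has order exactly $n$ and a diagonal state matrix with eigenvalues in $(-1,1)$.
\end{theorem}
\noindent The choice $\kappa=n$ gives Lemma~\ref{lem:source} together with its converse, which is the frequency-domain analogue of~\cite[Theorem 4]{Shakouri2025}. For $\kappa=\lceil n/n_u\rceil$, the class still contains an open and dense set of systems of order $n$.

\subsection{The least size of a universal design}
We now suppose that only the index is bounded, i.e., $n=n_u\kappa$. For $1\leqslant Q\leqslant n_u$, define
\begin{equation}\label{eq:Nstar}
N_Q\coloneqq n_uL+n+\kappa Q\sum_{i=0}^{n_u-1}\Big\lfloor\frac iQ\Big\rfloor.
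\end{equation}
If $Q$ divides $n_u$, then
\begin{equation}\label{eq:Nstar-simple}
N_Q=n_uL+n+\tfrac12n(n_u-Q).
\end{equation}
The \emph{staircase design} splits the inputs into consecutive groups of $Q$, the last one possibly smaller, numbered $b=0,\hdots,\lceil n_u/Q\rceil-1$. Group $b$ is given
\begin{equation}\label{eq:Mb}
M_b\coloneqq\lceil(L+\kappa+bQ\kappa)/2\rceil
\end{equation}
arbitrary frequencies in $(0,\pi)$, which no other group uses. At these frequencies we set $U^i_m=e_{bQ+i}$ if $bQ+i\leqslant n_u$, and $U^i_m=0$ otherwise.

\begin{theorem}\label{thm:size}
Let $n=n_u\kappa$ and $1\leqslant Q\leqslant n_u$. Put $\vartheta=1$ if $Q=1$ and $\kappa$ is odd, and $\vartheta=0$ otherwise.
\begin{enumerate}[label=(\alph*)]
\item The staircase design is universal for $\cS(n,\kappa)$. Its size is at most $N_Q+n_u$, and equals $N_Q$ if $L+\kappa$ and $Q\kappa$ are even.
\item Every design with $Q$ data sets that is universal for $\cS(n,\kappa)$ has size $N\geqslant N_Q-\vartheta n_u/2$.
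\end{enumerate}
In particular, the least size is exactly $N_Q$ if $L+\kappa$ and $Q\kappa$ are even. It is also exactly $N_Q$ if $Q=n_u$.
\end{theorem}
\noindent Beyond the $n_uL$ columns needed to represent the inputs, CPE requires $n_un$ further columns. Up to rounding, the necessary number is $(n_u+1)n/2$ for $Q=1$, and it decreases to $n$ for $Q=n_u$. The use of several directions at one frequency, introduced into WFL in~\cite{Meijer2023}, thus reduces this excess by a factor of up to $(n_u+1)/2$. Sufficiency at the endpoint $Q=n_u$ is essentially classical: it also follows from the rank properties of generalized controllability matrices in rational interpolation~\cite{Anderson1990}; see also~\cite{McKelvey1996}.

For $Q<n_u$, the savings require structured directions. Directions drawn from a density do not achieve them.
\begin{proposition}\label{prop:generic}
Let $1\leqslant n\leqslant n_u\kappa$ and $Q<n_u$, and fix $M$ distinct frequencies in $(0,\pi)$ with $2MQ<n_u(L+n)$. Then the set of $\bm U\in\mathbb{C}^{n_uMQ}$ for which the design is universal for $\cS(n,\kappa)$ has Lebesgue measure zero.
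\end{proposition}

\section{Applications}\label{sec:applications}
\subsection{Data-driven simulation}
Any method that relies only on~\eqref{eq:wfl} can be run with the smaller designs. As an instance, we relax the hypothesis of the simulation method in~\cite[Proposition 1]{Meijer2023}, whose time-domain form goes back to~\cite{Markovsky2008}.
\begin{proposition}\label{prop:simulation}
Consider a response of $\Sigma\in\cS(n,\kappa)$ to an $(L,n,\kappa)$-exciting design, and let $n\leqslant L_0\leqslant L$. For every length-$L$ trajectory $\{\bm u,\bm y\}$ of $\Sigma$, the equations
\begin{equation}\label{eq:sim}
\Gamma_L(\bm U)g=u_{[0,L-1]},\qquad\Gamma_{L_0}(\bm Y)g=y_{[0,L_0-1]}
\end{equation}
have a real solution, and each such solution satisfies $\Gamma_L(\bm Y)g=y_{[0,L-1]}$.
\end{proposition}

\subsection{Example}
The unstable batch reactor in~\cite{Meijer2023} has $n_x=4$, $n_u=2$ and $\det[B\ AB]\approx-4.5$, so it belongs to $\cS(4,2)$. For $L=8$, CPE requires $N\geqslant24$. Theorem~\ref{thm:size} shows that five full FRF samples suffice ($N=20$). With one data set, it suffices to excite the first input at five frequencies and the second at six others ($N=22$). No smaller design with one data set is universal for this class.

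The difference grows with the number of inputs. Table~\ref{tab:example} evaluates~\eqref{eq:Nstar-simple} for a larger class. In these cases the staircase design has $2MQ=N_Q$, so it also minimizes the number of frequencies.

\begin{table}[ht]
\centering
\caption{Designs for $n_u=12$, $\kappa=4$, $n=48$ and $L=10$. CPE of order $L+n$ requires $N\geqslant696$.}\label{tab:example}
\begin{tabular}{l|cccccc}
$Q$&1&2&3&4&6&12\\\hline
Least size $N_Q$&432&408&384&360&312&168\\
Least $M$&216&102&64&45&26&7\\
$M$ needed for CPE&348&174&116&87&58&29
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
We characterized the designs for which the frequency-domain fundamental lemma holds for all systems of bounded order and controllability index. When only the index is bounded, the staircase design has the least size for each number of data sets, exactly under a parity condition and up to rounding otherwise. The results concern the representation~\eqref{eq:wfl} with exact data and do not address its conditioning. That question, and the exact least size for $\kappa<n<n_u\kappa$, are left open.

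\section*{Appendix - Proofs}
\subsection{Proof of Lemma~\ref{lem:rank}}
As in other proofs of WFL~\cite{vanWaarde2020,Yu2021}, we eliminate the state by means of a polynomial in $A$. The additional step is a lower bound on $\rho_\kappa$ for the resulting annihilator.

Suppose that~\eqref{eq:XU} does not have full row rank. Then there are $\xi\in\mathbb{R}^{n_x}$ and a real $\eta\in\cP_L^{1\times n_u}$, not both zero, with
\begin{equation}\label{eq:relation}
\xi^\top X^i_m+\eta(e^{j\omega_m})U^i_m=0\quad\text{for all }i,m.
\end{equation}
If $\xi=0$, then $\eta$ violates~\eqref{eq:levels} with $d=0$. Otherwise, let $a$ be the real monic polynomial of least degree with $\xi^\top a(A)=0$. Its degree $d$ satisfies $1\leqslant d\leqslant n$. The row vector
\begin{equation*}
h(z)\coloneqq\xi^\top\big(a(z)I-a(A)\big)(zI-A)^{-1}
\end{equation*}
is a polynomial of degree less than $d$, and
\begin{equation}\label{eq:h}
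h(z)(zI-A)=a(z)\xi^\top.
\end{equation}
Put $p\coloneqq hB+a\eta$, so that $\deg p<L+d$. For $\zeta=e^{j\omega_m}$, equations~\eqref{eq:response},~\eqref{eq:h} and~\eqref{eq:relation} give
\begin{equation*}
p(\zeta)U^i_m=a(\zeta)\big(\xi^\top X^i_m+\eta(\zeta)U^i_m\big)=0.
\end{equation*}
Since $p$ is real, it is an annihilator.

By~\eqref{eq:h}, we have $zh\equiv hA$ modulo $a$. Hence, for $v=\sum_{k<\kappa}v_kz^k$,
\begin{equation*}
pv\equiv h\sum_{k<\kappa}A^kBv_k\pmod a.
\end{equation*}
By~\eqref{eq:class}, the remainders of the polynomials $pv$ therefore include $hx$ for every $x\in\mathbb{C}^{n_x}$. Since $h=a\xi^\top(zI-A)^{-1}$, we have $hx=0$ if and only if $\xi^\top A^kx=0$ for all $k\geqslant0$. The rows $\xi^\top A^k$ span a space of dimension $d$, by the minimality of $a$. Thus $x\mapsto hx$ has rank $d$, and $\rho_\kappa(p)\geqslant d$. In particular $p\neq0$, and~\eqref{eq:levels} is violated.\qed

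\subsection{Proof of Theorem~\ref{thm:wfl}}
\emph{Sufficiency.} By~\eqref{eq:response}, the real and imaginary parts of $k\mapsto e^{j\omega_mk}(U^i_m,X^i_m,Y^i_m)$ solve~\eqref{eq:system}. So~\eqref{eq:wfl} is the trajectory with initial state $\Gamma_1(\bm X)g$ and input $\Gamma_L(\bm U)g$. By Lemma~\ref{lem:rank}, every pair of initial state and input arises from some $g$.

\emph{Necessity.} As in~\cite{Shakouri2025}, we build a system from an annihilator. Here its controllability index must also be kept at most $\kappa$. If the design is not $(L,n,\kappa)$-exciting, then there are $d\in\{0,\hdots,n\}$ and a real annihilator $p\neq0$ with $\deg p<L+d$ and $\rho_\kappa(p)\geqslant d$.

Evaluations at points of $(-1,1)$ span the dual space of $p\cP_\kappa^{n_u}$. Choose $\lambda_1,\hdots,\lambda_d\in(-1,1)$ whose evaluations are linearly independent on this space. These points are distinct, and the rows $W_\kappa(\lambda_i)^\top\otimes p(\lambda_i)$ are linearly independent. With $a(z)\coloneqq\prod_{i=1}^d(z-\lambda_i)$, partial fractions give
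\begin{equation}\label{eq:partial}
\frac{p(z)}{a(z)}=\eta(z)+\sum_{i=1}^d\frac{b_i}{z-\lambda_i},\qquad b_i=\frac{p(\lambda_i)}{a'(\lambda_i)},
\end{equation}
where $\eta=\sum_{k<L}\eta_kz^k$ is real.

The rows $W_\kappa(\lambda)^\top\otimes b$, with $\lambda\in(-1,1)$ and $b\in\mathbb{R}^{1\times n_u}$, span $\mathbb{R}^{1\times n_u\kappa}$. Since $n\leqslant n_u\kappa$, we can add pairs $(\lambda_i,b_i)$, $d<i\leqslant n$, such that all $n$ rows $W_\kappa(\lambda_i)^\top\otimes b_i$ are independent. Let $A=\operatorname{diag}(\lambda_1,\hdots,\lambda_n)$ and let $B$ have rows $b_i$. The independent rows just found are those of the matrix in~\eqref{eq:class}. Finally, take $D=0$ and any $C$ with first row $\xi^\top$, where $\xi=e_1+\cdots+e_d$. This system belongs to $\cS(n,\kappa)$, and it has a response because $A$ has no eigenvalue in $\cZ$.

Consider the functional $e_1^\top y_0+\sum_{k<L}\eta_ku_k$. By~\eqref{eq:partial}, its value on the complex trajectory with indices $i,m$ is $p(\zeta)U^i_m/a(\zeta)=0$, where $\zeta=e^{j\omega_m}$. It therefore vanishes on every vector~\eqref{eq:wfl}. On a general trajectory it equals $\xi^\top x_0+\sum_k\eta_ku_k$. This is not identically zero, since $\xi\neq0$ if $d\geqslant1$, and $\eta=p$ if $d=0$.\qed

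\subsection{Proof of Theorem~\ref{thm:size}(a)}
Let $\chi_b$ be the monic polynomial of degree $2M_b$ whose roots are the points of $\cZ$ that belong to group $b$. Let $p\neq0$ be an annihilator, and let $b$ be the last group in which $p$ has a nonzero entry. All entries of $p$ in that group are divisible by $\chi_b$. Their contribution to $p\cP_\kappa^{n_u}$ thus lies in $\chi_b\cP_{\deg p+\kappa-2M_b}$, where $\deg p\geqslant2M_b$. The $bQ$ earlier entries contribute at most $\kappa$ dimensions each. By~\eqref{eq:Mb},
\begin{equation*}
\rho_\kappa(p)\leqslant bQ\kappa+\deg p+\kappa-2M_b\leqslant\deg p-L,
\end{equation*}
so Theorem~\ref{thm:wfl} applies.

Input $i+1$ lies in group $b=\lfloor i/Q\rfloor$ and contributes $2M_b$ to the size. This is $L+\kappa+bQ\kappa$ rounded up to an even number. Summing over $i$ proves (a). For $Q=n_u$, the full FRF design described after Definition~\ref{dfn:exciting} has size $n_u(L+\kappa)=N_Q$. It exists for either parity, since $\omega=0$ may be used.\qed

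\subsection{Proof of Theorem~\ref{thm:size}(b)}
We express $N$ as the sum of the degrees of a minimal basis of the annihilators. The excitation condition forces a certain bilinear equation to have many solutions. Counting these solutions in two ways bounds a final block of the degrees from below, and induction then bounds their sum.

\emph{Step 1: two facts on polynomials.} Both are known, and we include short proofs. The first is a form of Kronecker's decomposition, cf.~\cite{Iarrobino2004}. The second is a maximal-rank property of generic binary forms, cf.~\cite{Froberg1985}.

\begin{lemma}\label{lem:blocks}
Let $\cW\neq\{0\}$ be a finite-dimensional subspace of $\mathbb{C}[z]$, and put $\cW_s\coloneqq\{f\mid f\cP_s\subseteq\cW\}$ for $s\geqslant1$. There are nonzero polynomials $f_1,\hdots,f_\tau$ and integers $\sigma_1\geqslant\cdots\geqslant\sigma_\tau\geqslant1$ such that, for all $s\geqslant1$,
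\begin{equation*}
\cW=\bigoplus_{t=1}^\tau f_t\cP_{\sigma_t},\qquad\cW_s=\sum_{t=1}^\tau f_t\cP_{\sigma_t-s+1}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $w_s=\dim\cW_s$, which is zero for large $s$. Since $\cW_{s+1}\cap z\cW_{s+1}=z\cW_{s+2}$, the subspace $\cW_{s+1}+z\cW_{s+1}$ has codimension $w_s-2w_{s+1}+w_{s+2}$ in $\cW_s$. Take a basis of a complement as the polynomials $f_t$ with $\sigma_t=s$. Downward induction on $s$ gives the formula for $\cW_s$. For $s=1$ the sum is direct, because
\begin{equation*}
\sum_t\sigma_t=\sum_{s\geqslant1}s(w_s-2w_{s+1}+w_{s+2})=w_1.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:syzygy}
Let $s_1,\hdots,s_\ell$ and $T$ be positive integers, and let $\cC=\cP_{s_1}\times\cdots\times\cP_{s_\ell}$. There is a nonempty Zariski-open set $\cC^\circ\subseteq\cC$ with the following property. If $c\in\cC^\circ$, $1\leqslant\sigma\leqslant T$, and $\sum_ic_i\phi_i=0$ with $\phi_i\in\cP_{\sigma-s_i+1}$ not all zero, then $\mathcal{I}=\{i\mid s_i\leqslant\sigma\}$ is nonempty and
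\begin{equation}\label{eq:syzygy}
\sum_{i\in\mathcal{I}}s_i\leqslant(|\mathcal{I}|-1)(\sigma+1).
\end{equation}
\end{lemma}
\begin{proof}
We have $\phi_i=0$ for $i\notin\mathcal{I}$, so $\mathcal{I}$ is nonempty. Consider a value of $\sigma$ for which~\eqref{eq:syzygy} fails. The lengths $\sigma-s_i+1$, $i\in\mathcal{I}$, then sum to at most $\sigma$. Place disjoint intervals of these lengths in $\{0,\hdots,\sigma-1\}$. Their left endpoints $o_i$ satisfy $o_i\leqslant s_i-1$. For $c_i=z^{o_i}\in\cP_{s_i}$, the map $\phi\mapsto\sum_ic_i\phi_i$ is injective. Injectivity is a Zariski-open condition on $c$. Intersect these nonempty open sets over the finitely many such $\sigma$.
\end{proof}

\emph{Step 2: a basis of the annihilators.} By Lagrange interpolation, the annihilators form a submodule of $\mathbb{C}[z]^{1\times n_u}$ of codimension $N$. Likewise, their values at any $\zeta\in\mathbb{C}$ are exactly the rows that vanish on $\cU(\zeta)$. Choose a row-reduced basis matrix $R\in\mathbb{C}[z]^{n_u\times n_u}$ of this module, with rows $R_i$ of degrees $\varepsilon_1\leqslant\cdots\leqslant\varepsilon_{n_u}$. Row-reduced means that the matrix of leading row coefficients is invertible, which can always be achieved by unimodular row operations~\cite[Section 6.3]{Kailath1980}. Then
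\begin{equation}\label{eq:degree-sum}
\sum_i\varepsilon_i=\deg\det R=N
\end{equation}
and $\rank R(\zeta)=n_u-\dim\cU(\zeta)\geqslant n_u-Q$. Consequently, the matrix $R_{\leqslant\beta}$ formed by the first $\beta$ rows has rank at least $\beta-Q$ at every point of $\cZ$, and rank $\beta$ at every other point.

Evaluating $v\in\cP_\kappa^{n_u}$ at $\kappa$ distinct points outside $\cZ$ gives linear coordinates on $\cP_\kappa^{n_u}$. It follows that
\begin{equation}\label{eq:kernel-dim}
\dim\{v\in\cP_\kappa^{n_u}\mid R_{\leqslant\alpha}v=0\}\leqslant(n_u-\alpha)\kappa.
\end{equation}
The bound $Q$ enters the argument through the next lemma.

\begin{lemma}\label{lem:codim}
For $0\leqslant\alpha\leqslant\beta\leqslant n_u$, let $\cV(\alpha,\beta)$ be the set of $v\in\cP_\kappa^{n_u}$ such that $R_{\leqslant\alpha}v=0$ and, for some nonzero $q\in\cP_{\kappa+1}$,
\begin{equation}\label{eq:divisible}
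R_iv\in q\cP_{\varepsilon_i}\quad\text{for all }i\leqslant\beta.
\end{equation}
This set is constructible, and its dimension is at most $(n_u-\max\{\alpha,\beta-Q\})\kappa$.
\end{lemma}
\begin{proof}
The set is a projection of a constructible set. In view of~\eqref{eq:kernel-dim}, it suffices to show that its codimension is at least $(\beta-Q)\kappa$.

Fix $q$ and assign to it a root at infinity of multiplicity $\kappa-\deg q$, so that it has $\kappa$ roots in total. At each finite root of multiplicity $\nu$, record the first $\nu$ Taylor coefficients of $v$. At infinity, record the coefficients of $z^{\kappa-1},\hdots,z^{\deg q}$. By Hermite interpolation, these $\kappa$ vectors are linear coordinates on $\cP_\kappa^{n_u}$.

Condition~\eqref{eq:divisible} makes $R_iv\in\cP_{\varepsilon_i+\kappa}$ vanish to order $\nu$ at each finite root of multiplicity $\nu$. It also makes its top $\kappa-\deg q$ coefficients vanish. The equations belonging to one root involve only the coordinates recorded at that root, and they are block triangular. Their diagonal blocks equal $R_{\leqslant\beta}(\zeta)$ at a finite root $\zeta$, and the leading row coefficient matrix of $R_{\leqslant\beta}$ at infinity.

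Suppose that $r$ of the $\kappa$ roots, counted with multiplicity, lie outside $\cZ$. Then~\eqref{eq:divisible} imposes at least $(\kappa-r)(\beta-Q)+r\beta$ independent linear conditions on $v$. Since $\cZ$ is finite, such polynomials $q$ form, up to scaling, a family of dimension at most $r$. The union of the corresponding subspaces has codimension at least
\begin{equation*}
(\kappa-r)(\beta-Q)+r(\beta-1)\geqslant(\beta-Q)\kappa.
\end{equation*}
Taking the union over $r=0,\hdots,\kappa$ proves the claim.
\end{proof}

\emph{Step 3: a bound on a final block of degrees.} Define
\begin{equation*}
\psi(h)\coloneqq\sum_{i=0}^{h-1}(i\bmod Q),\qquad\Phi(h)\coloneqq\binom h2+\psi(h).
\end{equation*}
The residues of any $b$ consecutive integers sum to at least $\psi(b)$. Therefore,
\begin{equation}\label{eq:superadditive}
\Phi(a+b)\geqslant\Phi(a)+\Phi(b)+ab.
\end{equation}
Also, $\psi$ is nondecreasing, $\psi(h)=\binom h2$ for $h\leqslant Q$, and $\psi(h)\geqslant(h-1)/2$ if $Q\geqslant2$.

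\begin{lemma}\label{lem:cut}
Suppose that the design is $(L,n_u\kappa,\kappa)$-exciting. Let $1\leqslant\ell\leqslant n_u$, $T=L+\ell\kappa$, and $s_i=T-\varepsilon_i$ for $i\leqslant\ell$. Then there is $h\in\{1,\hdots,\ell\}$ such that
\begin{equation}\label{eq:cut}
\sum_{i=\ell-h+1}^{\ell}s_i\leqslant\kappa\Phi(h)+\vartheta h/2.
\end{equation}
\end{lemma}
\begin{proof}
If $s_\ell\leqslant0$, take $h=1$. Assume from now on that $s_1\geqslant\cdots\geqslant s_\ell\geqslant1$, and let all row indices be at most $\ell$. With $\cC$ and $\cC^\circ$ as in Lemma~\ref{lem:syzygy}, define
\begin{equation*}
\mathcal{X}\coloneqq\{(c,v)\in\cC^\circ\times\cP_\kappa^{n_u}\mid cR_{\leqslant\ell}v=0,\ R_{\leqslant\ell}v\neq0\}.
\end{equation*}
We estimate $\dim\mathcal{X}$ through both projections, as is done for the geometric rank of a tensor in~\cite{Kopparty2020}.

For each $c$, the row $cR_{\leqslant\ell}$ is an annihilator of degree less than $T$. By~\eqref{eq:levels} with $d=\ell\kappa$, its kernel in $\cP_\kappa^{n_u}$ has dimension at least $(n_u-\ell)\kappa+1$. By~\eqref{eq:kernel-dim}, the vectors with $R_{\leqslant\ell}v=0$ form a proper subspace of this kernel. Hence
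\begin{equation}\label{eq:dimX}
\dim\mathcal{X}\geqslant\dim\cC+(n_u-\ell)\kappa+1.
\end{equation}

Next, for each $v$ with $R_{\leqslant\ell}v\neq0$, apply Lemma~\ref{lem:blocks} to
\begin{equation*}
\cW(v)\coloneqq\{cR_{\leqslant\ell}v\mid c\in\cC\}\subseteq\cP_{T+\kappa-1}.
\end{equation*}
Call $(\sigma_1,\hdots,\sigma_\tau)$ the type of $v$, and set $\sigma_2\coloneqq0$ if $\tau=1$. There are finitely many types. Since $(R_iv)\cP_{s_i}\subseteq\cW(v)$, we can write
\begin{equation}\label{eq:expansion}
R_iv=\sum_{t=1}^\tau f_t\phi_{ti},\qquad\phi_{ti}\in\cP_{\sigma_t-s_i+1}.
\end{equation}
Each type determines the integers
\begin{gather*}
\alpha\coloneqq|\{i\mid s_i>\sigma_1\}|,\qquad\beta\coloneqq|\{i\mid s_i>\sigma_2\}|,\\
\gamma\coloneqq\max\{\alpha,\beta-Q\},\qquad w\coloneqq\textstyle\sum_t\sigma_t.
\end{gather*}

We claim that $v\in\cV(\alpha,\beta)$ if $\sigma_1<T$. By~\eqref{eq:expansion}, $R_iv=0$ for $i\leqslant\alpha$, and $R_iv=f_1\phi_{1i}$ for $i\leqslant\beta$. Since $\deg f_1\leqslant\kappa+(T-1-\sigma_1)$, we can factor $f_1=q\tilde q$ with $\deg q\leqslant\kappa$ and $\deg\tilde q\leqslant T-1-\sigma_1$. Then $\tilde q\phi_{1i}\in\cP_{T-s_i}=\cP_{\varepsilon_i}$, which proves the claim.

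For a given type, let $\cV=\cV(\alpha,\beta)$ if $\sigma_1<T$, and $\cV=\cP_\kappa^{n_u}$ otherwise. The points of $\mathcal{X}$ of that type lie in the constructible set
\begin{equation*}
\{(c,v)\in\cC\times\cV\mid\dim\cW(v)=w,\ cR_{\leqslant\ell}v=0\}.
\end{equation*}
Its nonempty fibres over $v$ have dimension $\dim\cC-w$, so its dimension is at most $\dim\cV+\dim\cC-w$. By~\eqref{eq:dimX}, some type that occurs in $\mathcal{X}$ satisfies $\dim\cV-w\geqslant(n_u-\ell)\kappa+1$. This forces $\sigma_1\leqslant w<\ell\kappa<T$. Lemma~\ref{lem:codim} then gives
\begin{equation}\label{eq:budget}
\sigma_1+\sigma_2+1\leqslant k\kappa,\qquad k\coloneqq\ell-\gamma.
\end{equation}

Fix $(c,v)\in\mathcal{X}$ of this type. By~\eqref{eq:expansion}, $\sum_tf_t\sum_ic_i\phi_{ti}=0$, and $\sum_ic_i\phi_{ti}\in\cP_{\sigma_t}$. The decomposition of $\cW(v)$ is direct, so $\sum_ic_i\phi_{ti}=0$ for every $t$. For each $t$, some $\phi_{ti}$ is nonzero, since otherwise $\cW(v)$ would lie in the sum of the other blocks. Lemma~\ref{lem:syzygy} now gives $\alpha<\ell$ and
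\begin{equation}\label{eq:first}
\sum_{i>\alpha}s_i\leqslant(\ell-\alpha-1)(\sigma_1+1).
\end{equation}
If $\tau\geqslant2$, it also gives $\beta<\ell$ and
\begin{equation}\label{eq:second}
\sum_{i>\beta}s_i\leqslant(\ell-\beta-1)(\sigma_2+1).
\end{equation}

Suppose that $\tau=1$, and take $h=\ell-\alpha$. Here $\beta=\ell$, so $k=\min\{h,Q\}$. By~\eqref{eq:budget} and~\eqref{eq:first}, the sum in~\eqref{eq:cut} is at most $(h-1)k\kappa$. This is enough, because
\begin{equation*}
\Phi(h)\geqslant\binom h2+\binom k2=(h-1)k+\binom{h-k}2.
\end{equation*}

Suppose that $\tau\geqslant2$. Put $a=\beta-\gamma$, $b=\ell-\beta$ and $\mu=\sigma_2+1$, so that $0\leqslant a\leqslant Q$, $b\geqslant1$ and $a+b=k$. For $\gamma<i\leqslant\beta$, we have $s_i\leqslant\sigma_1\leqslant k\kappa-\mu$. Together with~\eqref{eq:second}, this yields
\begin{equation}\label{eq:combined}
\sum_{i>\gamma}s_i\leqslant ak\kappa+(b-1-a)\mu.
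\end{equation}
Three cases remain.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $b>a$, take $h=k$. By~\eqref{eq:budget} and $\sigma_2\leqslant\sigma_1$, we have $2\mu\leqslant k\kappa+1$, and hence $2\mu\leqslant k\kappa$ if $\kappa$ is even. So~\eqref{eq:combined} is at most $\kappa\binom k2+(k-1)/2$, and the last term can be dropped for even $\kappa$. If $Q\geqslant2$, that term is at most $\kappa\psi(k)$. If neither applies, then $\vartheta=1$. Thus~\eqref{eq:cut} holds.
\item If $b\leqslant a$ and $\mu\leqslant b\kappa$, take $h=b$. Since $b\leqslant Q$, the right-hand side of~\eqref{eq:second} is at most $\kappa b(b-1)=\kappa\Phi(b)$.
\item If $b\leqslant a$ and $\mu>b\kappa$, take $h=k$. The coefficient of $\mu$ in~\eqref{eq:combined} is negative, so the sum is at most $\kappa(a^2+b^2-b)$. Since $1\leqslant b\leqslant a\leqslant Q$, inequality~\eqref{eq:superadditive} gives $\Phi(k)\geqslant a(a-1)+b(b-1)+ab\geqslant a^2+b^2-b$.
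\end{enumerate}
This proves~\eqref{eq:cut} in all cases.
\end{proof}

\emph{Step 4: induction.} A universal design is $(L,n_u\kappa,\kappa)$-exciting by Theorem~\ref{thm:wfl}. Let $S_\ell\coloneqq\sum_{i\leqslant\ell}(L+\ell\kappa-\varepsilon_i)$. We show by strong induction that $S_\ell\leqslant\kappa\Phi(\ell)+\vartheta\ell/2$, which is clear for $\ell=0$. For $\ell\geqslant1$, take $h$ from Lemma~\ref{lem:cut}. Then
\begin{align*}
S_\ell&\leqslant S_{\ell-h}+(\ell-h)h\kappa+\kappa\Phi(h)+\vartheta h/2\\
&\leqslant\kappa\big(\Phi(\ell-h)+(\ell-h)h+\Phi(h)\big)+\vartheta\ell/2\\
&\leqslant\kappa\Phi(\ell)+\vartheta\ell/2,
\end{align*}
where the last step uses~\eqref{eq:superadditive}. For $\ell=n_u$, equation~\eqref{eq:degree-sum} turns this into
\begin{equation*}
N\geqslant n_uL+\kappa\big(n_u^2-\Phi(n_u)\big)-\vartheta n_u/2.
\end{equation*}
Finally,
\begin{equation*}
n_u^2-\Phi(n_u)=n_u+\binom{n_u}2-\psi(n_u)=n_u+Q\sum_{i=0}^{n_u-1}\Big\lfloor\frac iQ\Big\rfloor,
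\end{equation*}
so $N\geqslant N_Q-\vartheta n_u/2$.

For the last assertions of the theorem, note that $\vartheta=0$ if $Q\kappa$ is even or $Q=n_u\geqslant2$. If $Q=n_u=1$, then $N\geqslant N_Q-1/2$ implies $N\geqslant N_Q$. The designs in the proof of (a) attain these bounds under the stated conditions.\qed

\subsection{Proof of Proposition~\ref{prop:generic}}
First treat the $Q$ vectors at each of the $2M$ points of $\cZ$ as independent variables, without conjugate symmetry. They range over $\mathcal{E}=\mathbb{C}^{2MQn_u}$. Let $\mathcal{B}$ be the constructible set of pairs $(p,\bm U)\in\cP_{L+n}^{1\times n_u}\times\mathcal{E}$ such that $p\neq0$ annihilates $\bm U$ and $\rho_\kappa(p)<n$. Put
\begin{equation*}
\delta\coloneqq n_u(L+n)+2MQ(n_u-1).
\end{equation*}
The pairs in which $p$ vanishes at exactly $k$ points of $\cZ$ form a set of dimension at most $\delta-(n_u-Q)k$. This is less than $\delta$ if $k\geqslant1$. For $k=0$, the condition $\rho_\kappa(p)<n$ confines $p$ to a proper algebraic subset. Indeed, the row with entries $z^{\min\{(i-1)\kappa,\,n-1\}}$, $1\leqslant i\leqslant n_u$, satisfies $p\cP_\kappa^{n_u}\supseteq\cP_n$. Hence $\dim\mathcal{B}\leqslant\delta-1$.

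If $\bm U$ is a universal design, then by Theorem~\ref{thm:wfl} and~\eqref{eq:levels} with $d=n$, the fibre of $\mathcal{B}$ over $\bm U$ contains all nonzero annihilators of degree less than $L+n$. This fibre has dimension at least $n_u(L+n)-2MQ\geqslant1$. The points of $\mathcal{E}$ with so large a fibre form a constructible set of dimension at most $2MQn_u-1$. Thus some nonzero polynomial on $\mathcal{E}$ vanishes at all universal designs. Imposing conjugate symmetry turns it into a nonzero polynomial in the real and imaginary parts of the $U^i_m$, and its zero set has measure zero.\qed

\subsection{Proof of Proposition~\ref{prop:simulation}}
A solution exists by Theorem~\ref{thm:wfl}. Any solution $g$ of~\eqref{eq:sim} defines, through~\eqref{eq:wfl}, a trajectory with input $\bm u$. Its output therefore differs from $\bm y$ by a sequence $CA^kx$, for some $x\in\mathbb{R}^{n_x}$. This sequence vanishes for $k<L_0$. Since $L_0\geqslant n_x$, it vanishes for all $k$ by the Cayley--Hamilton theorem.\qed

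\end{document}
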